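# Identification implies the parametric rate for analytic functionals of finite mixing POMDPs with joint reward–transition kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSmith [2026] shows that the stationary policy value of a binary partially observed Markov decision process (POMDP) has minimax mean-squared error of order $1/T$, even where the hidden model cannot be recovered. We ask which other functionals share this property. We consider one stationary trajectory of length $T$, finite alphabets with $n$ observed and $h\ge2$ hidden states, a fixed known behavior policy of full support, and contracting dynamics. The joint law of reward and next state is otherwise unrestricted. We prove that every identified real-analytic functional of this law is Lipschitz in the distribution of $2n(h-1)+2$ consecutive observations. Hence a nonconstant analytic functional either is unidentified or has minimax risk of order $1/T$. One fitted model attains this rate for all identified analytic functionals, with no rank or separation condition. The constants depend on the functional and the class and are not explicit. For $n\ge2$ and distinct behavior and target policies, no shorter window identifies the policy value, so the minimal window in the binary class is six periods. Two binary examples have risk at least of order $T^{-1/2}$. One is an identified $C^\infty$ functional. The other is a rational functional identified on the subclass where reward and next state are conditionally independent.

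## 1 Introduction

This paper determines which analytic functionals of a finite, mixing POMDP can be estimated uniformly at the parametric rate. When rewards and transitions have an unrestricted joint law, they are exactly the identified ones.

The question comes from CausalSmith [2026]. That manuscript studies binary observed states, hidden states and actions, and proves that the stationary target reward is Lipschitz in seven observable moments. The bound holds at degenerate models too, such as those whose hidden bit is nearly constant or nearly invisible. It is natural to ask whether this stability is peculiar to the mean reward.

Identification alone usually gives no such rate. In the model $N(\vartheta^3,1)$ with $|\vartheta|\le 1$, the parameter $\vartheta$ is identified and analytic, yet its minimax risk from $T$ samples has order $T^{-1/3}$. Hidden-state models have many singularities, so one would expect a range of rates among their identified functionals.

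Theorems 1 and 2 show that only the rate $1/T$ occurs among nonconstant identified analytic functionals. This holds for any finite alphabets with at least two hidden states and a fixed behavior policy of full support. Theorem 3 finds the shortest window that identifies the policy value when there are at least two observed states and the policies differ. For full-support behavior policies, this answers the window question in CausalSmith [2026, Section 6].

Two hypotheses turn out to be essential. The rate can fail for $C^\infty$ functionals (Proposition 1). It can also fail if reward and next state are required to be conditionally independent (Proposition 2). The joint kernel of CausalSmith [2026], which may look like a convenience, is therefore needed for the general statement.

The proof has two main steps. First, a polynomial that depends only on the responses of a linear system inherits every power-series congruence between those responses. Second, mixing a POMDP with a reset kernel turns an identified analytic functional into a sequence of such polynomials.

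Sections 2 and 3 cover earlier work and the model, and Section 4 states the results. Sections 5 and 6 discuss their scope. The appendices contain the proofs.

## 2 Related work

The closest result is CausalSmith [2026, Lemma 1 and Theorems 1–2]. It applies the Cayley–Hamilton theorem to a pair of four-state chains and gives an explicit modulus for one functional, the limit of a scalar linear recurrence. A general functional depends nonlinearly on several noncommuting matrices and comes with no such recurrence. Finiteness matters in both papers: without a bound on the hidden alphabet, Hu and Wager [2023] show that even the policy value has a slower polynomial rate.

Most quantitative work on hidden Markov models concerns the recovery of parameters or distributions. The spectral guarantees of Hsu et al. [2012] depend on singular values. Abraham et al. [2023] find the minimax rates for two-state parameters near independence, and Proposition 2 uses a slow direction exhibited by their parametrization. Pham et al. [2026] and Zhang et al. [2026] study how closeness of observed laws transfers to latent parameters. Heinrich and Kahn [2018] and Wu and Yang [2020] establish slow worst-case rates for finite mixing distributions. Our result concerns all identified analytic functionals at once and is uniform through the degenerate models.

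Plummer [2026] argues that tests in singular models should be posed through identified quantities, and leaves sharper rates near singular strata as future work. Escanciano [2016] studies identified but irregular functionals in semiparametric models. The link between moduli and rates follows Donoho and Liu [1991]. The aim of one estimator serving many functionals follows Bickel and Ritov [2003].

Several tools below are classical. Linear realizations, their minimization, and finite windows for exact equivalence go back to Gilbert [1959], Schützenberger [1961], and Carlyle and Paz [1971]. Reachable modules over principal ideal domains appear in Berstel and Reutenauer [2011]. Testing an inequality along analytic arcs is the valuative method of Lejeune-Jalabert and Teissier [2008]. To our knowledge, Lemmas 2 and 3 and the resulting dichotomy are new.

## 3 Setup and assumptions

The observed states $\mathcal X$, hidden states $\mathcal H$, actions $\mathcal A$ and rewards $\mathcal Y$ are finite sets, with
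$$|\mathcal X|=n\ge1,\qquad |\mathcal H|=h\ge2,\qquad \{0,1\}\subseteq\mathcal Y\subset[0,1].$$
The *binary case* takes all four sets to be $\{0,1\}$. The joint state is $S_t=(X_t,H_t)$, and the data are $O_T=(X_t,A_t,Y_t)_{t\le T}$. We fix a behavior policy $b$, a target policy $e$, and $\alpha\in(0,1)$. Positive constants $c,C$ may depend on these objects and on the functional and class under study, but not on $T$.

**Assumption 1** (Joint kernel). Given the full history through $(S_t,A_t)$, the pair $(Y_t,S_{t+1})$ has law $K(\cdot\mid S_t,A_t)$.

**Assumption 2** (Randomization). Given the full history through $S_t$, the action $A_t$ has law $b(\cdot\mid X_t)$. The policy $b$ is known, and every $b(a\mid x)$ is positive.

**Assumption 3** (Stationarity). The state $S_1$ has the stationary law $d$ of the behavior chain.

A *letter* is a tuple $\sigma=(x,a,y,x')$, leading from $x$ to $x'$. Define the $h\times h$ matrices
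$$K_\sigma(j,j')=K(y,x',j'\mid x,j,a).$$
Kernels are the nonnegative points of the affine space
$$\mathcal V=\Big\{(K_\sigma):\ \sum_{y,x'}K_{(x,a,y,x')}\mathbf 1=\mathbf 1\text{ for all }x,a\Big\}.$$
Let $P_b$ and $P_e$ be the induced joint-state transition matrices. Let $\delta(P)$ be the largest total-variation distance between two rows of $P$.

**Definition 1** (Kernel classes). The contracting class and the positive class are
$$\mathcal K_\alpha=\{K\in\mathcal V:K\ge0,\ \delta(P_b)\le\alpha,\ \delta(P_e)\le\alpha\},\qquad \mathcal K_+=\{K\in\mathcal V:K>0\}.$$
The symbol $\mathcal K$ denotes either class.

Both classes are convex, and $\mathcal K_\alpha$ is a compact polytope with nonempty interior. It is the class of CausalSmith [2026], taken with fixed policies and general finite alphabets. On either class, $d$ is a rational function of $K$ without poles, because $d=\mu(I-P_b+\mathbf 1\mu)^{-1}$ for any probability row $\mu$. Write $d_x=d(x,\cdot)$ and $\pi(x)=d_x\mathbf 1$. The policy value $\theta(K)$ is the stationary mean reward under $e$.

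**Definition 2** (Word values). A *word* $w=\sigma_1\cdots\sigma_k$ is a string of letters, each starting where the previous one ends. If it starts at $x$, its value is
$$m_K(w)=d_xK_{\sigma_1}\cdots K_{\sigma_k}\mathbf 1.$$
The empty word at $x$ has value $\pi(x)$. Set
$$\ell=2n(h-1)+1,\qquad \Delta(K,K')=\max_{|w|\le\ell}|m_K(w)-m_{K'}(w)|.$$

The probability of observing $w$ from a given time is $b(w)m_K(w)$, where $b(w)$ is the product of its action probabilities. Thus $\Delta$ is at most a constant times the total-variation distance between the laws of $O_{\ell+1}$.

**Definition 3** (Analytic and identified functionals). A functional $F:\mathcal K\to\mathbb R$ is *analytic* if it is real analytic on a neighborhood of $\mathcal K$ in $\mathcal V$. It is *identified* on a class if any two kernels in that class with the same value on every word have the same value of $F$.

**Definition 4** (Minimax risk). For a class $\mathcal C$, let
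$$R_T(F,\mathcal C)=\inf_{\widetilde F}\sup_{K\in\mathcal C}\mathbb E_K\big[(\widetilde F(O_T)-F(K))^2\big].$$

## 4 Main results

The first theorem turns identification into a Lipschitz bound.

**Theorem 1** (Automatic Lipschitz modulus). *Let $F$ be analytic and identified on $\mathcal K$, and let $\mathcal C\subseteq\mathcal K$ be compact. Then*
$$|F(K)-F(K')|\le C\,\Delta(K,K')\qquad\text{for all }K,K'\in\mathcal C.$$
*When $\mathcal K=\mathcal K_\alpha$, one may take $\mathcal C=\mathcal K_\alpha$.*

The following fit does not depend on $F$.

**Algorithm 1** (Minimum-distance kernel). The inputs are $O_T$ with $T>\ell$, the policy $b$, and a nonempty compact class $\mathcal C\subseteq\mathcal K$.

1. For $|w|\le\ell$, let $\widehat m(w)$ be the fraction of times $t\le T-\ell$ from which $w$ is observed, divided by $b(w)$.
2. Fix a finite ordered $1/T$-net of $\mathcal C$.
3. Output the first point $\widehat K$ of the net that minimizes $\max_{|w|\le\ell}|m_K(w)-\widehat m(w)|$.

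**Theorem 2** (Minimax dichotomy). *Let $F$ be analytic and nonconstant on $\mathcal K_\alpha$, and let $T>\ell$.*

- *(Identified case.) If $F$ is identified, then*
$$\frac cT\le R_T(F,\mathcal K_\alpha)\le\sup_{K\in\mathcal K_\alpha}\mathbb E_K\big[(F(\widehat K)-F(K))^2\big]\le\frac CT.$$
- *(Unidentified case.) Otherwise $R_T(F,\mathcal K_\alpha)\ge c$.*

*If instead $F$ is analytic and identified on $\mathcal K_+$, the upper bound holds on each compact $\mathcal C\subset\mathcal K_+$.*

**Corollary 1** (Examples). *The following features of the stationary target-policy process are estimated by $F(\widehat K)$ with worst-case risk $O(1/T)$.*

- *(On $\mathcal K_\alpha$.) The mean reward, the probability of any fixed word, and the long-run variance of cumulative reward.*
- *(On compact subsets of $\mathcal K_+$.) The entropy rate of the rewards, and the risk-sensitive value $\lim_k k^{-1}\log\mathbb E_e\exp(s\sum_{t\le k}Y_t)$ for fixed $s\in\mathbb R$.*

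The window that serves all these functionals is already needed for the mean reward.

**Theorem 3** (Minimal window). *Suppose $n\ge2$ and $e\ne b$. On $\mathcal K_\alpha$, the value $\theta$ is Lipschitz in the law of $O_{\ell+1}$ under total variation, but is not determined by the law of $O_\ell$. The shortest identifying window therefore has $2n(h-1)+2$ periods, which is six when $n=h=2$. The same holds if rewards may take any value in $[0,1]$.*

The last two results show that neither analyticity nor the joint kernel can be dropped.

**Proposition 1** (Infinite differentiability is not enough). *In the binary case, there is a functional $F$, of class $C^\infty$ near $\mathcal K_\alpha$ and identified on $\mathcal K_\alpha$, such that $R_T(F,\mathcal K_\alpha)\ge cT^{-1/2}$ for all $T>\ell$.*

**Proposition 2** (The joint kernel is needed). *In the binary case, let $\mathcal K_\alpha^\perp\subset\mathcal K_\alpha$ consist of the kernels under which $Y_t$ and $S_{t+1}$ are independent given $(S_t,A_t)$. There is a rational functional $F$, without poles on $\mathcal K_\alpha$ and identified on $\mathcal K_\alpha^\perp$, such that*
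$$cT^{-1/2}\le R_T(F,\mathcal K_\alpha^\perp)\le CT^{-1/2}\qquad\text{for all }T>\ell.$$

## 5 Discussion

Theorem 2 replaces a rate calculation by two qualitative checks. Identification holds for every feature of the observed process under the target policy. Analyticity often follows from a matrix inverse or a simple eigenvalue. The singular models then need no separate analysis.

Proposition 2 does not say that a smaller model makes a given functional harder to estimate. A smaller model identifies more functionals, and some of the additional ones have slow rates. By Theorem 2, the functional in Proposition 2 has no analytic extension that is identified on all of $\mathcal K_\alpha$. Identification in the joint-kernel model is thus a sufficient test for the $1/T$ upper bound in each of its submodels.

Proposition 1 shows that the mechanism is global. Near a reset kernel, there are enough observationally equivalent models to constrain every Taylor coefficient of $F$. Analytic continuation carries those constraints across the class. A smooth functional can vanish near the reset kernels and so escape them.

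## 6 Limitations and future work

Theorem 1 is proved by contradiction and gives no explicit constant. For the binary policy value, the constant of CausalSmith [2026] is explicit and uniform over policies with a given overlap bound. We do not recover that uniformity. Algorithm 1 is a finite search, and we make no claim about its efficiency.

The general theorems assume finitely many reward values and $h\ge2$. They do not cover nonanalytic targets, such as a typical optimal value. For the functional in Proposition 1 we prove only a lower bound. It remains open which rates occur among $C^\infty$ functionals, and which constrained submodels retain the dichotomy.

# Appendices

## A Supporting lemmas

Let $\mathcal R=\mathbb R[[\tau]]$ be the ring of formal power series, and let $\mathbb F$ be its fraction field. The ring $\mathcal R$ is a local principal ideal domain, so every submodule of $\mathcal R^k$ is free of rank at most $k$. Unless stated otherwise, $\equiv$ denotes congruence modulo $\tau^q$, for a given integer $q\ge1$.

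### A.1 Short words control all words

An *arc* is a real-analytic map $\tau\mapsto K(\tau)\in\mathcal V$, defined near zero, with $K(\tau)\in\mathcal K$ for small $\tau\ge0$. We identify analytic functions of $\tau$ with their Taylor series. Primes refer to a second arc.

**Lemma 1** (Window reduction). *If two arcs satisfy $m(w)\equiv m'(w)$ for all $|w|\le\ell$, then they do so for every word.*

*Proof.* **1. Rare states.** If $w$ visits $x$, including as its first or last state, stationarity gives $0\le b(w)m(w)\le\pi(x)$. Comparing orders of vanishing yields
$$m(w)\in\pi(x)\mathcal R.\tag{1}$$
The empty words give $\pi(x)\equiv\pi'(x)$. If $\pi(x)\equiv0$, then $m(w)\equiv0\equiv m'(w)$ for every word visiting $x$. We therefore consider only words that avoid such states.

For each remaining $x$, the ratio $\pi'(x)/\pi(x)$ is a unit. The row $\nu_x=d_x/\pi(x)$ is bounded for $\tau>0$, so its entries lie in $\mathcal R$.

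**2. Centered words.** Put $Q_x=I-\mathbf 1\nu_x$. For a nonempty word starting at $x$, define
$$\bar m(w)=d_xK_{\sigma_1}QK_{\sigma_2}Q\cdots QK_{\sigma_k}\mathbf 1,$$
where each $Q$ belongs to the state at its junction. Insert $I=\mathbf 1\nu+Q$ at the junctions of $m(w)$, and group terms by the first use of $\mathbf 1\nu$. This gives
$$m(w)=\bar m(w)+\sum_{w=w_1w_2}\frac{\bar m(w_1)\,m(w_2)}{\pi(x_{12})},\tag{2}$$
where $w_1,w_2$ are nonempty and meet at $x_{12}$. By (1), (2) and induction, $\bar m(w)\in\pi(x')\mathcal R$ when $w$ ends at $x'$.

Suppose $f,g\in\pi\mathcal R$ and $f',g'\in\pi'\mathcal R$, with $f\equiv f'$ and $g\equiv g'$. Then
$$\frac{fg}{\pi}-\frac{f'g'}{\pi'}=(f-f')\frac g\pi+\frac{f'}\pi(g-g')+\frac{f'}\pi\frac{g'}{\pi'}(\pi'-\pi)\equiv0.$$
Induction in (2) now shows that, for every $k$, we have $m\equiv m'$ on words of length at most $k$ if and only if $\bar m\equiv\bar m'$ on the nonempty ones.

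**3. Finite generation.** The module $\bigoplus_x(\ker\nu_x\oplus\ker\nu'_x)$ is free of rank at most $2n(h-1)=\ell-1$. For a letter $\sigma$ from $x$ to $x'$, define on this module
$$u_\sigma=(d_xK_\sigma,\,-d'_xK'_\sigma),\qquad B_\sigma=Q_xK_\sigma\oplus Q'_xK'_\sigma,\qquad v_\sigma=(Q_xK_\sigma\mathbf 1,\ Q'_xK'_\sigma\mathbf 1).$$
Here $u_\sigma$ and $B_\sigma$ act on summand $x'$ and vanish on the others. The vector $v_\sigma$ and the range of $B_\sigma$ lie in summand $x$. Then
$$u_\sigma B_wv_{\sigma'}=\bar m(\sigma w\sigma')-\bar m'(\sigma w\sigma')$$
when $\sigma w\sigma'$ is a word, and the left side is zero otherwise.

Let $\Lambda$ be the module generated by all $B_wv_{\sigma'}$. The real vector space $\Lambda/\tau\Lambda$ has dimension at most $\ell-1$. Its subspaces spanned by generators with $|w|\le i$ increase strictly until they stabilize. Hence the generators with $|w|\le\ell-2$ span it, and by Nakayama's lemma they generate $\Lambda$.

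By Step 2, each $u_\sigma$ maps these generators into $\tau^q\mathcal R$. It therefore maps all of $\Lambda$ there. Thus $\bar m\equiv\bar m'$ on all nonempty words, and Step 2 completes the proof. ∎

### A.2 Identified polynomials preserve congruences

A *shape* specifies dimensions $(h_x)_{x\in\mathcal X}$ and finite lists of scalars $z$, rows $u$, matrices $B$ and columns $v$. Each row or column has a type $x$ and length $h_x$. Each matrix has a type $(x,x')$ and size $h_x\times h_{x'}$. A *system* $p=(z,u,B,v)$ assigns values to all entries.

The *responses* of a system are the products $uB_wv$ with matching types, where the matrix product $B_w$ may be empty. Its *observables* are its scalars and its responses. A change of basis $g=(g_x)$ sends $p$ to $(z,ug^{-1},gBg^{-1},gv)$ and preserves the observables. A polynomial in the entries is *identified* if it agrees on any two systems over $\mathbb F$ with the same observables.

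**Lemma 2** (Congruence principle). *Let $G$ be an identified polynomial with coefficients in $\mathcal R$. If two systems $p,p'$ over $\mathcal R$ have congruent observables, then $G(p)\equiv G(p')$.*

*Proof.* We use induction on $\sum_xh_x$, simultaneously for all shapes and all $q$. In dimension zero, $G$ is a polynomial in the scalars, and the claim is immediate.

**1. Making the rows divisible.** Let $i$ be the largest integer in $\{0,\dots,q\}$ such that $\tau^i$ divides every response of $p$. The congruence gives the same $i$ for $p'$.

Let $\Lambda_x\subseteq\mathcal R^{h_x}$ be generated by the columns $B_wv$ of type $x$. Each matrix of type $(x,x')$ maps $\Lambda_{x'}$ into $\Lambda_x$. Restrict the system to these modules, choose bases, and pad with zeros to restore the dimensions. The observables, and hence $G$, are unchanged.

Every row entry is now an $\mathcal R$-linear combination of responses. So $u=\tau^i\widetilde u$ with $\widetilde u$ over $\mathcal R$. Treat $p'$ in the same way. Let $\widetilde p,\widetilde p'$ be the systems with the divided rows.

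**2. Rescaling the polynomial.** Put $G_0(z)=G(z,0,0,0)$. Identification gives $G(z,0,B,v)=G_0(z)$ as polynomials. Therefore
$$\widetilde G(z,\widetilde u,B,v)=\tau^{-i}\{G(z,\tau^i\widetilde u,B,v)-G_0(z)\}$$
has coefficients in $\mathcal R$. It is identified, and $G(p)=G_0(z)+\tau^i\widetilde G(\widetilde p)$, with the same formula for $p'$.

If $i=q$, the proof is complete. Otherwise it suffices to show that $\widetilde G(\widetilde p)$ and $\widetilde G(\widetilde p')$ agree modulo $\tau^{q-i}$. The observables of $\widetilde p$ and $\widetilde p'$ agree modulo $\tau^{q-i}$. By the choice of $i$, some response $\gamma=\widetilde uB_wv$ is a unit, and so is its counterpart $\gamma'$.

**3. Splitting off one coordinate.** Let $o=\widetilde u$ be the row in this response, let $x$ be its type, and put $\rho=\gamma^{-1}B_wv$. Since $o\rho=1$, we have $\mathcal R^{h_x}=\mathcal R\rho\oplus\ker o$. Change basis over $\mathcal R$ so that $\rho$ and $o$ are the first coordinate column and row. Do the same for $\widetilde p'$.

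Now regard the same entries as a system of a new shape, with that coordinate removed. An entry whose indices all refer to the removed coordinate becomes a scalar. The rest of a removed matrix row becomes a new row, and the rest of a removed matrix column becomes a new column. The total dimension falls by one.

For every system of the old shape, block multiplication expresses each old observable as a polynomial in the new observables. Hence $\widetilde G$ is also identified for the new shape.

For $\widetilde p$, consider a new observable that is not an old scalar. It is a product that starts with an old row and ends with an old column or $\rho$. Its inner factors are old matrices and copies of $I-\rho o$. Expanding these copies expresses it as a polynomial in old responses and $\gamma^{-1}$. The same polynomial applies to $\widetilde p'$. Thus the new observables of the two systems agree modulo $\tau^{q-i}$, and the induction hypothesis applies. ∎

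### A.3 Taylor coefficients at a reset kernel

Fix a nonempty set $\mathcal X_0\subseteq\mathcal X$. Let $\mathcal N$ be the set of families $\nu=(\nu_x)_{x\in\mathcal X_0}$ of probability rows on $\mathcal H$. If $\mathcal K=\mathcal K_+$, we require $\mathcal X_0=\mathcal X$ and $\nu>0$. Define the *reset kernel*
$$Z^\nu_{(x,a,y,x')}=\begin{cases}\mathbf 1\nu_{x'}/(|\mathcal Y||\mathcal X_0|),&x'\in\mathcal X_0,\\0,&x'\notin\mathcal X_0.\end{cases}$$
Its output law does not depend on the current state or action, and $Z^\nu\in\mathcal K$. Put
$$K^{\nu,t}=(1-t)Z^\nu+tK.$$
For every nonnegative $K\in\mathcal V$ and $0\le t\le\alpha$, this mixture lies in $\mathcal K$.

We use the shape with all dimensions equal to $h$, no scalars, a row $u_x$ for each $x\in\mathcal X_0$, a matrix $B_\sigma$ for each letter, and a column $v_x$ for each $x\in\mathcal X$.

**Lemma 3** (Reset expansion). *Let $F$ be analytic and identified on $\mathcal K$. For each $k\ge0$, there is an identified real polynomial $G_k$ such that*
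$$\frac{\partial^k}{\partial t^k}F(K^{\nu,t})\Big|_{t=0}=G_k(\nu,K,\mathbf 1)\qquad(\nu\in\mathcal N,\ K\in\mathcal V).$$

*Proof.* Call the left side $f(\nu,K)$. It is jointly analytic, and polynomial in $K$.

**1. Invariance and polynomiality.** Let $g=(g_x)$ be invertible with $g_x\mathbf 1=\mathbf 1$. Suppose first that $\nu$ and $K$ are positive and that $g$ is near the identity. Then $\nu g^{-1}$ and $gKg^{-1}$ are also positive, and their mixture is $gK^{\nu,t}g^{-1}$.

If $d$ is stationary for $K^{\nu,t}$, then $dg^{-1}$ is an invariant row of total mass one for the transformed kernel. For $0\le t\le\alpha$ it is therefore the stationary law, and the two kernels have the same word values. Identification gives
$$f(\nu g^{-1},gKg^{-1})=f(\nu,K).\tag{3}$$

Let $\nu_*$ be uniform. Take $g_x=I+\mathbf 1(\nu_x-\nu_*)$ on $\mathcal X_0$ and $g_x=I$ elsewhere. On $\mathcal X_0$ we have $g_x^{-1}=I-\mathbf 1(\nu_x-\nu_*)$ and $\nu_xg_x^{-1}=\nu_*$. Thus $f(\nu,K)=f(\nu_*,gKg^{-1})$ on a nonempty open set.

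The right side is a polynomial in $(\nu,K)$. By analytic continuation, it equals $f$ on all of $\mathcal N\times\mathcal V$. We extend $f$ by this polynomial to all rows with $\nu_x\mathbf 1=1$. Equation (3) is then a rational identity, so it holds for every invertible $g$ with $g_x\mathbf 1=\mathbf 1$.

**2. Unreachable states do not matter.** Number the hidden states $1,\dots,h$. Choose $r_x\in\{0,\dots,h\}$, with $r_x\ge1$ on $\mathcal X_0$. Let $W_x$ be the span of the first $r_x$ coordinate rows. We claim that $f(\nu,K)=f(\nu,K')$ on the affine space of triples satisfying
$$\nu_x\in W_x,\qquad W_xK_\sigma\subseteq W_{x'},\qquad W_x(K_\sigma-K'_\sigma)=0.\tag{4}$$
The first condition is imposed for $x\in\mathcal X_0$, and the others for every letter $\sigma$ from $x$ to $x'$.

For $\mathcal K=\mathcal K_\alpha$, the nonnegative triples form a product of simplices with nonempty interior in this affine space. For such a triple and $0\le t\le\alpha$, the two mixtures preserve $\bigoplus_xW_x$ and agree on it. Each stationary law is the limit of the behavior chain started from a common $\nu_x$. The stationary laws therefore coincide and lie in $\bigoplus_xW_x$, so all word values coincide. Identification proves the claim for nonnegative triples, and polynomiality extends it to all triples.

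For $\mathcal K=\mathcal K_+$, let $g_x$ be the identity with row $r_x$ replaced by the uniform law on $\{r_x,\dots,h\}$. By (3), it suffices to prove the claim with $W_xg_x$ in place of $W_x$. This subspace contains the uniform row. The uniform triple thus satisfies the modified conditions (4), so the positive triples form a nonempty relatively open set. The preceding argument applies to them.

**3. Removing the normalizations.** For a real system $(u,B,v)$, put $D=\prod_{x\in\mathcal X_0}u_xv_x$. Suppose that $D\ne0$ and that every $v_x$ is nonzero. Set $\bar u_x=u_x/(u_xv_x)$, and fix $x_0\in\mathcal X_0$ and $y_0\in\mathcal Y$. Obtain $B^\sharp$ from $B$ by adding, for each $(x,a)$, the matrix
$$\Big(v_x-\sum_{y,x'}B_{(x,a,y,x')}v_{x'}\Big)\bar u_{x_0}$$
to $B_{(x,a,y_0,x_0)}$. Then $\sum_{y,x'}B^\sharp_{(x,a,y,x')}v_{x'}=v_x$.

Choose invertible $g_x$ with $g_xv_x=\mathbf 1$, and define
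$$G^\circ(u,B,v)=f(\bar ug^{-1},\,gB^\sharp g^{-1}).$$
By (3), this does not depend on the choice of $g$. It is invariant under every change of basis.

Let $L_i(v)$ be the identity matrix with column $i$ replaced by $v$. Its determinant is $v(i)$, and we may take $g_x=L_i(\mathbf 1)L_i(v_x)^{-1}$ wherever all $v_x(i)$ are nonzero. So $G^\circ$ is rational, and its reduced denominator divides a power of $D\prod_xv_x(i)$.

Because $h\ge2$, this holds for both $i=1$ and $i=2$. Unique factorization shows that the denominator divides a power of $D$. For large $N$, the function $G_k=D^NG^\circ$ is therefore a polynomial divisible by $D$. It is invariant under changes of basis, and $G_k(\nu,K,\mathbf 1)=f(\nu,K)$.

**4. Deleting redundant blocks.** Split each space into blocks of dimensions $r_x$ and $h-r_x$. We claim that $G_k$ is unchanged when everything except $(u_1,B_{11},v_1)$ is set to zero, provided that either
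$$\text{(a)}\ \ u_2=0,\ B_{12}=0,\qquad\text{or}\qquad\text{(b)}\ \ v_2=0,\ B_{21}=0.$$

Consider (a). If $r_x=0$ for some $x\in\mathcal X_0$, then $D=0$ and both values vanish. Otherwise work on the dense set where $D$ and all coordinates of $v$ are nonzero, and take $g_x=\operatorname{diag}(v_x)^{-1}$. The normalized system satisfies the first two conditions in (4). Its initial rows, its first-block kernel rows, and $D$ depend only on $(u_1,B_{11},v_1)$. By Step 2, so does $G_k$. This extends from the dense set as a polynomial identity.

In case (b), the change of basis $\operatorname{diag}(I,s^{-1}I)$ multiplies $u_2$ and $B_{12}$ by $s$ and fixes the rest. Letting $s\to0$ reduces to case (a).

**5. Identification.** The invariance and deletion properties are algebraic identities, so they also hold over $\mathbb F$. Given a system over $\mathbb F$, apply (a) to the spans of the rows $uB_w$. Then apply (b) to the spans of the columns $B_wv$. Apart from zero padding, the result is a system in which both these rows and these columns span. Its responses and its value of $G_k$ are unchanged.

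Two such systems with the same responses differ by a change of basis. Indeed, a linear combination of rows vanishes exactly when it annihilates every column $B_wv$. Hence $uB_w\mapsto u'B'_w$ is a well-defined isomorphism carrying one system to the other. Thus $G_k$ is identified. ∎

## B Proofs of the main results

We use two standard results.

- *Curve selection* [Łojasiewicz, 1965; Hironaka, 1973]. If a point lies in the closure of a semianalytic set, there is a real-analytic curve through that point at $\tau=0$ which lies in the set for all small $\tau>0$.
- *The two-point bound* [Tsybakov, 2009, Chapter 2]. If the laws of $O_T$ under $K,K'\in\mathcal C$ have relative entropy at most $1/2$, then
$$R_T(F,\mathcal C)\ge\tfrac1{16}\big(F(K)-F(K')\big)^2.\tag{5}$$

### Proof of Theorem 1

**1. A violating arc.** Enlarge $\mathcal C$ to a compact polytope in $\mathcal K$. Suppose no constant works. Then the semianalytic set of $(K,K',s)\in\mathcal C^2\times(0,1)$ with
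$$\sum_{|w|\le\ell}\big(m_K(w)-m_{K'}(w)\big)^2<s^2\big(F(K)-F(K')\big)^2$$
has a limit point with $s=0$. Curve selection gives arcs $K(\tau),K'(\tau)$ and a function $s(\tau)=O(\tau)$ that satisfy this inequality for small $\tau>0$.

The difference $F(K(\tau))-F(K'(\tau))$ has a finite order of vanishing. Call this order $q-1$. Then $m(w)\equiv m'(w)$ modulo $\tau^q$ for $|w|\le\ell$. By Lemma 1, the congruence holds for every word.

**2. Congruent Taylor coefficients.** Let $\mathcal X_0$ be the set of states with $\pi(x)>0$ at $\tau=0$. It is nonempty and the same for both arcs, and it equals $\mathcal X$ when $\mathcal K=\mathcal K_+$. For $x\in\mathcal X_0$, put $\nu_x=d_x/\pi(x)$ and $\nu'_x=d'_x/\pi'(x)$.

The responses of $(\nu,K,\mathbf 1)$ are the ratios $m(w)/\pi(x)$ for words starting at $x\in\mathcal X_0$. The denominators are units, so these responses are congruent to those of $(\nu',K',\mathbf 1)$. Define
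$$\Psi(t,\tau)=F\big(K(\tau)^{\nu(\tau),t}\big)-F\big(K'(\tau)^{\nu'(\tau),t}\big).$$
Lemmas 2 and 3 give $\partial_t^k\Psi(0,\tau)\equiv0$ for every $k\ge0$.

**3. Continuation.** Since $\mathcal K$ is convex, $\Psi$ is analytic near $[0,1]\times\{0\}$. For each $i<q$, the function $t\mapsto\partial_\tau^i\Psi(t,0)$ is analytic on $[0,1]$, and all its derivatives vanish at zero. It therefore vanishes at $t=1$. Hence $F(K(\tau))-F(K'(\tau))=O(\tau^q)$, which contradicts the choice of $q$. ∎

### Proof of Theorem 2

**1. Upper bound.** On the compact class $\mathcal C$, we have $\delta(P_b)\le\alpha_0$ for some $\alpha_0<1$. Each $\widehat m(w)$ is unbiased. The indicators of $w$ from times $t$ and $t+k$ have covariance at most $\alpha_0^{k-\ell}$ in absolute value when $k\ge\ell$. Summing these covariances, and then summing over the finitely many words, gives $\mathbb E\varepsilon_T^2\le C/T$ for
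$$\varepsilon_T=\max_{|w|\le\ell}|\widehat m(w)-m_K(w)|.$$
Word values are Lipschitz on $\mathcal C$, so the choice of $\widehat K$ gives $\Delta(\widehat K,K)\le2\varepsilon_T+C/T$. Thus
$$\sup_{K\in\mathcal C}\mathbb E_K\,\Delta(\widehat K,K)^2\le C/T.\tag{6}$$
Theorem 1 now gives both upper bounds.

**2. Lower bound.** A nonconstant $F$ has a nonzero derivative in some direction $V$ at an interior point $K$ of $\mathcal K_\alpha$. This kernel and its stationary law are strictly positive. Take $K_\pm=K\pm\epsilon T^{-1/2}V$. By the chain rule, the relative entropy of their full trajectories is at most $C\epsilon^2$. The same bound holds for the observed trajectories. For small fixed $\epsilon$, inequality (5) gives $R_T\ge c/T$.

**3. Unidentified functionals.** Apply (5) to two kernels with the same observed law and different values of $F$. ∎

### Proof of Corollary 1

The word values determine the observed process under $e$ when it starts from $d$. Since $\delta(P_e)<1$, they also determine its stationary limit. All the listed functionals are therefore identified.

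Let $d_e$ be the stationary target law. Means and word probabilities are polynomial in $(d_e,K)$. Summing autocovariances expresses the long-run variance through these objects and $(I-P_e+\mathbf 1d_e)^{-1}$. All three are thus rational without poles on $\mathcal K_\alpha$.

On $\mathcal K_+$, the risk-sensitive value is the logarithm of the Perron root of a positive matrix that is linear in $K$. This root is simple, and hence analytic.

Finally, the entropy rate of a function of a finite Markov chain is analytic in the transition matrix wherever that matrix is strictly positive [Han and Marcus, 2006, Theorem 1.1]. Apply this to the chain $(Y_t,S_{t+1})$ under $e$. The upper-bound argument for Theorem 2 completes the proof. ∎

### Proof of Theorem 3

**1. Sufficiency.** Theorem 1 applies to $\theta$. For rewards in $[0,1]$, replace each $Y_t$ by a conditionally independent Bernoulli variable with mean $Y_t$. This preserves $\theta$ and the state dynamics, and does not increase total variation. The finite-reward bound then applies.

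**2. Two kernels.** Put $N=n(h-1)$, and let $\langle\cdot\rangle$ denote the uniform average over joint states. Choose orthonormal functions $\psi_1,\dots,\psi_N$, each supported on one set $\{x\}\times\mathcal H$ and summing to zero there. Fix $x_*\in\mathcal X$ and put $\chi(x)=1\{x=x_*\}-1/n$.

Let $Y_t=1\{X_t=x_*\}$. For $\omega\in\{0,1\}$, let the transition from $s=(x,j)$ under action $a$ have the following density at $s'=(x',j')$, relative to the uniform law:
$$1+\epsilon\Big[\Big(\frac{e(a\mid x)}{b(a\mid x)}-1\Big)\psi_1(s')+\sum_{i<N}\psi_i(s)\psi_{i+1}(s')+\psi_N(s)\chi(x')+\omega\,\psi_N(s)\psi_1(s')\Big].$$
For small $\epsilon>0$, both kernels lie in $\mathcal K_\alpha$. Both have the uniform stationary law under $b$.

**3. Equal short-window laws.** Expand the product of transition densities along an observed path, and average over the hidden states. A term survives only if, at each time, it contains either no $\psi$ factor or two with the same index.

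A factor containing $\omega$ needs at least $N$ earlier transitions to produce its $\psi_N$. It needs at least $N$ later transitions to absorb its $\psi_1$. It can therefore contribute only to paths with at least $2N+1$ transitions. The window $O_\ell$ has $2N$ transitions, so its law does not depend on $\omega$.

**4. Different values.** Put $\xi(x)=\sum_ae(a\mid x)^2/b(a\mid x)-1$. This function is nonnegative, and $\langle\xi\rangle>0$ because $e\ne b$. The stationary density under $e$ has the form $1+c_0\chi+\sum_{i\ge1}c_i\psi_i$, where
$$c_1=\epsilon\big(\langle\xi\rangle+c_0\langle\xi\chi\rangle+\omega c_N\big),\qquad c_{i+1}=\epsilon c_i\ \ (1\le i<N),\qquad c_0=\epsilon c_N.$$
Solving gives
$$\theta=\frac1n+\frac{\epsilon^{N+1}\langle\xi\rangle\langle\chi^2\rangle}{1-\omega\epsilon^N-\epsilon^{N+1}\langle\xi\chi\rangle}.$$
Since $n\ge2$, we have $\langle\chi^2\rangle>0$, so $\theta$ depends on $\omega$. ∎

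### Proof of Proposition 1

**1. The functional.** Put $\varrho=\max_xb(0\mid x)<1$. Choose $0<\kappa\le\alpha/4$ so small that $L\varrho<1$, where $L=(1+2\kappa)^2/(1-2\kappa)$.

Where $\pi(0)\pi(1)>0$, write $\nu_x=d_x/\pi(x)=(1-p_x,p_x)$. Define the column $f_x(j)=j-p_x$ and the row $\iota=(-1,1)$. Then $I-\mathbf 1\nu_x=f_x\iota$. For $M_{xx'}=K_{(x,0,1,x')}$, set
$$k_{xx'}=\nu_xM_{xx'}\mathbf 1,\quad\beta_{xx'}=\nu_xM_{xx'}f_{x'},\quad\gamma_{xx'}=\iota M_{xx'}\mathbf 1,\quad D_{xx'}=\iota M_{xx'}f_{x'}.$$
By (2), the observed law determines each $k_{xx'}$ and each product $\beta D\cdots D\gamma$ with matching indices, including the products $\beta\gamma$.

Let $\varphi$ be smooth, equal to zero on $(-\infty,\kappa^2/4]$ and equal to one on $[\kappa^2/2,\infty)$. Define
$$F=\varphi\big(\pi(0)\pi(1)\big)\,\varphi(D_{11}-k_{11})\,\varphi(-\det M_{00})\,D_{10}D_{01},$$
with $F=0$ wherever the first factor vanishes. This functional is $C^\infty$ near $\mathcal K_\alpha$.

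**2. Identification.** Suppose $F(K)\ne0$. Drop the subscript $11$ and write $p=p_1$. The off-diagonal entries of $M_{11}$ are
$$p(k-p\gamma-D)+\beta\ge0,\qquad(1-p)\{k+(1-p)\gamma-D\}-\beta\ge0.$$
Their sum is $k-D+(1-2p)\gamma$. Since $D>k$, we must have $\gamma\ne0$.

Suppose $\beta=0$. If $0<p<1$, the two inequalities give $D\le k$, a contradiction. So $p\in\{0,1\}$, and the joint state $(1,1-p)$ has zero stationary mass. Since $\det M_{00}<0$, the two hidden states at $x=0$ communicate, so both have positive mass. Column $1-p$ of $M_{01}$ must then vanish. As $f_1(p)=0$, this gives $D_{01}=0$, again a contradiction.

Hence $\beta_{11}\gamma_{11}\ne0$, and also $D_{10}D_{01}\ne0$. The four observable products
$$\beta_{11}\gamma_{11},\qquad\beta_{11}D_{11}\gamma_{11},\qquad\beta_{11}D_{10}D_{01}\gamma_{11},\qquad\beta_{11}D_{10}D_{00}D_{01}\gamma_{11}$$
now determine $D_{11}$, $D_{10}D_{01}$ and $D_{00}$. The observed law then also determines $\det M_{00}=k_{00}D_{00}-\beta_{00}\gamma_{00}$. So every kernel with the same observed law has the same value of $F$. Since this holds whenever $F(K)\ne0$, the functional is identified.

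**3. A testing pair.** Let $\omega=\pm1$ and let $\eta>0$ be small. Draw $X_{t+1}$ independently from $\mathrm{Ber}(\kappa)$. Put $I_t=1\{S_t=(1,1)\}$, and draw $Y_t$ from $\mathrm{Ber}(1/2+\kappa I_t)$, conditionally independently of the next state.

Under action $1$, the next hidden state is fair if $X_{t+1}=0$, and is zero otherwise. Under action $0$ and current hidden state $j$, it equals one with the following probability.

| $(X_t,X_{t+1})$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Probability | $\frac12-\kappa(j-\frac12)$ | $\eta\{1+\omega(2j-1)\}$ | $\frac12+\kappa j$ | $j$ |

Every transition row is within $2\kappa$ of the uniform law on $\{0\}\times\mathcal H$ in total variation. Both kernels therefore lie in $\mathcal K_\alpha$. Direct calculation gives
$$\pi(0)\pi(1)=\kappa(1-\kappa),\qquad-\det M_{00}=\kappa(1-\kappa)^2/4,\qquad D_{01}=\omega\kappa\eta.$$
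As $\eta\to0$, we have $p_0\to1/2$ and $p_1\to0$. Hence
$$D_{11}-k_{11}\to\kappa^2,\qquad D_{10}\to\kappa(1-\kappa)(1/2+\kappa).$$
For small $\eta$, all three cutoffs equal one, and the two values of $F$ differ by at least $c\eta$.

**4. Relative entropy.** Extend the process to all integer times. The pairs $(X_t,A_t)$ are independent and identically distributed, with the same law for both signs. Condition on them, and cut time after every occurrence of action $1$. The resulting blocks are conditionally independent.

Consider a block of length $J$. It starts with $I=0$. Call a change of $I$ from zero to one an *entry*. The entry times determine the path of $I$, and each step has conditional entry probability at most $2\eta$.

Given no earlier entry in the block, the hidden bit in the current run of zeros of $X$ is fair. The first entry therefore has hazard $\eta$ at each step of $X$ from zero to one, for either sign. Couple the first entry times to agree. A second entry has probability at most $2\eta^2J^2$ under each sign. So the two laws of $I$ differ by at most $4\eta^2J^2$ in total variation.

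Given $I$, the reward density relative to fair coins lies between $(1-2\kappa)^J$ and $(1+2\kappa)^J$. The two reward laws on the block thus have chi-square divergence, and hence relative entropy, at most $16\eta^4J^4L^J$.

The block containing a given time has length $J$ with probability at most $J\varrho^{J-1}$. Summing over the blocks that meet $\{1,\dots,T\}$ bounds the observed relative entropy by
$$16T\eta^4\sum_{J\ge1}J^5L^J\varrho^{J-1}\le CT\eta^4.$$
Take $\eta$ to be a small multiple of $T^{-1/4}$ and apply (5). ∎

### Proof of Proposition 2

**1. The functional.** Let $q_j$ be the mean reward in state $(0,j)$ under action $0$. Put $E=\operatorname{diag}(q_0,q_1)$ and $M=K_{(0,0,0,0)}+K_{(0,0,1,0)}$. On $\mathcal K_\alpha^\perp$, we have $K_{(0,0,1,0)}=EM$. Define
$$\Gamma=d(0,0)\,d(0,1)\,(q_1-q_0)^2\det M,\qquad s=q_0+q_1,\qquad F=\Gamma s.$$

**2. Identification and upper bound.** Let $U$ have rows $d_0M$ and $d_0EM$, and let $V$ have columns $\mathbf 1$ and $E\mathbf 1$. On $\mathcal K_\alpha^\perp$, the entries of $UV$, $UMV$ and $UEMV$ are sums of word values of length at most three. The following are therefore polynomials in those values:
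$$\Gamma=\det(UV),\qquad\Gamma_2=\det(UMV)=\Gamma\det M,$$
$$\Gamma_3=\operatorname{tr}\{\operatorname{adj}(UMV)\,UEMV\}=\Gamma_2s.$$
Since $|\Gamma|\le|\det M|$, we have $\Gamma^2\le|\Gamma_2|$. For two kernels in the subclass,
$$\Gamma^2(s-s')^2\le2|\Gamma_2(s-s')|=2\big|(\Gamma_3-\Gamma'_3)-(\Gamma_2-\Gamma'_2)s'\big|\le C\Delta.$$
Also $|\Gamma-\Gamma'|\le C\Delta$, and $\Delta$ is bounded. Hence $(F-F')^2\le C\Delta$, which proves identification. Algorithm 1 on $\mathcal K_\alpha^\perp$, together with (6), gives risk at most $CT^{-1/2}$.

**3. Lower bound.** Let the observed states be independent fair bits. Let the hidden chain evolve independently of them and of the actions, with transition matrix
$$\lambda I+(1-\lambda)\mathbf 1\,(2/3,\,1/3),\qquad0<\lambda\le\alpha.$$
Let the reward mean depend only on the hidden state. Compare $(q_0,q_1)=(3/8,3/4)$ with $(5/8,1/4)$. Both kernels have $\Gamma=\lambda/512$, and their values of $F$ differ by $\lambda/2048$.

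The function $g(j)=q_j-1/2$ has stationary mean zero. It satisfies $g^2=1/32\pm g/8$ in the two models. Put $z_t=2Y_t-1$ and $\xi_t=\mathbb E[g(H_t)\mid Y_1,\dots,Y_{t-1}]$. Bayes' rule gives
$$\xi_1=0,\qquad\xi_{t+1}=\lambda\,\frac{\xi_t+2z_t(1/32\pm\xi_t/8)}{1+2z_t\xi_t}.$$
The fraction is a posterior mean of $g$, so $|\xi_t|\le\lambda/4$. It follows that $\xi_{t+1}=\lambda z_t/16+O(\lambda^2)$ in both models, uniformly over histories.

The predictive probabilities $1/2+\xi_t$ lie in $[1/4,3/4]$ and differ by $O(\lambda^2)$. The chain rule then bounds the observed relative entropy by $CT\lambda^4$, as in Abraham et al. [2023]. Take $\lambda$ to be a small multiple of $T^{-1/4}$ and apply (5). ∎
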